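# Polytopic Matrix Factorization Without the Inscribed Ellipsoid: An Exact Identifiability Condition and a Sharp Sample Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polytopic Matrix Factorization (PMF) recovers latent vectors in a known polytope of $\mathbb R^r$ from an unknown linear image by maximizing a determinant. The existing identifiability theorem assumes that the convex hull of the latent vectors contains the largest ellipsoid inscribed in the polytope and satisfies a tightness constraint. For many polytopes this assumption cannot hold. For the others, it requires at least $r$ random boundary samples per facet. We replace it by a weaker condition that is necessary and sufficient, for every polytope, for recovery up to the symmetries of the polytope. Random boundary samples satisfy the new condition once their number exceeds a bound that is polynomial in $r$ and in the inverse of a symmetry margin, and logarithmic in the number of facets. For the $\ell_1$-norm-ball we determine the sharp threshold: $(2+\varepsilon)r^2$ uniform boundary samples suffice and $(2-\varepsilon)r^2$ do not. The ellipsoid condition needs at least $r2^r$ of them.

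## I. Introduction

Many unsupervised learning problems require splitting a data matrix into a mixing matrix and a matrix of latent vectors. The split can be unique only under prior information, which often takes the form of a domain for the latent vectors. Nonnegative matrix factorization (NMF) uses the orthant [2], and sparse bounded component analysis uses the $\ell_1$-norm-ball [3]. The PMF framework of Tatli and Erdogan [1] allows any polytope and selects the factors by determinant maximization (Det-Max).

The main result of that work [1, Theorem 6] concerns *sufficiently scattered* latent vectors, whose convex hull encloses the maximum volume inscribed ellipsoid (MVIE) of the polytope in a prescribed way. It states that Det-Max identifies all such vectors exactly when every linear symmetry of the polytope is a signed permutation.

Later work has retained assumptions of this type. Bozkurt and Erdogan [4] test the symmetry restriction through graph automorphisms. Maximum-volume NMF [5] uses sufficient scattering, the noise analysis of [6] strengthens it, and Hu and Huang [7] adapt it to dictionary learning. Dorrell *et al.* [8] show that an ellipsoid condition is necessary and sufficient for a different criterion, based on a regularized autoencoder.

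The ellipsoid condition is expensive, because it forces the latent vectors to reach every facet at a specified point. This raises the question: *what does Det-Max actually require of the latent vectors, and how many random vectors meet that requirement?* Our contributions are as follows.

- We give a necessary and sufficient condition for every polytope (Theorem 1). Sufficient scattering implies a strong form of it (Proposition 1).
- For sparse PMF with uniform boundary samples, we prove a sharp identifiability threshold at $2r^2$ (Theorem 2). Sufficient scattering needs at least $r2^r$ such samples.
- We establish the characterization of identifiable polytopes under the new condition, with a finite sample bound (Theorem 3). This includes polytopes that have no sufficiently scattered factor.

We use several ideas from other work. The first half of our condition is the John-type condition for positions of maximal volume [9]. The second half comes from fixing the orthogonal factor of a polar decomposition, as in the positive John position of Artstein-Avidan and Putterman [10]. The lower bound in Theorem 2 rests on a theorem of Wagner and Welzl [11]. The upper bound separates a matrix into a low-rank part and a diffuse part and makes only the latter Gaussian. Misiakiewicz and Wen [12] use this strategy for ellipsoid fitting, and the underlying free energy comparison follows [13], [14]. The use of VC dimension in Theorem 3 parallels the analysis of approximate simplex learning in [16].

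Section II presents the problem and the new condition. Section III treats sparse PMF, Section IV treats general polytopes, and Section V concludes. Appendix A lists the cited facts (F1)–(F6), and Appendices B and C contain the longer proofs. Table I collects the notation.

**Table I. Notation**

| Notation | Meaning |
|---|---|
| $\mathcal B_p$ | unit $\ell_p$-norm-ball |
| $\langle W,A\rangle$ | $\operatorname{tr}(W^TA)$ |
| $\det_+W$ | $\det\frac{W+W^T}{2}$ if $W+W^T\succ0$, and $0$ otherwise |
| $\operatorname{Aut}(\mathcal P)$ | finite group of matrices $A$ with $A\mathcal P=\mathcal P$ |
| $\mathcal K^{*,g}$ | polar of $\mathcal K-g$ |
| $t_+$ | $\max(t,0)$ |
| $C,c$ | positive constants independent of $r$, which may change between uses |

## II. Polytopic Matrix Factorization Problem

### A. PMF Problem

Let $r\ge2$, and let
$$\mathcal P=\{x\in\mathbb R^r:\langle a_i,x\rangle\le b_i,\ i=1,\dots,f\}$$
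be a polytope with nonempty interior and $f$ facets. We observe $Y=H_gS_g$. Here $H_g$ has full column rank $r$, and $S_g\in\mathbb R^{r\times N}$ is a *factor*: a matrix of rank $r$ whose columns $s_j$ lie in $\mathcal P$.

For random latent vectors we use the *cone measure* $\nu$. It is the law of a uniform point of $\mathcal P$ projected radially from the centroid onto the boundary. It is uniform within each facet, and for $\mathcal B_1$ it is uniform on the whole boundary. We write $a(x)$ for the normal $a_i$ of the facet containing $x$, which is unique $\nu$-almost surely.

### B. The Criterion for Identification

The Det-Max problem is
$$\max_{H,S}\ \det(SS^T)\quad\text{subject to}\quad Y=HS,\quad S_{:,j}\in\mathcal P\ \text{ for all }j.$$
Its feasible points are $S=AS_g$, $H=H_gA^{-1}$, where $A$ is an invertible element of the compact convex set
$$\mathcal F=\{A\in\mathbb R^{r\times r}:As_j\in\mathcal P\text{ for all }j\}.$$
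The problem is therefore to maximize $|\det A|$ over $\mathcal F$. Some latent vectors must lie on the boundary for the ground truth to be optimal, since otherwise a small dilation is feasible.

Every symmetry of $\mathcal P$ is feasible and has $|\det A|=1$. We call $S_g$ *exactly recoverable* if the set of maximizers equals $\operatorname{Aut}(\mathcal P)$.

### C. Proposed Identifiability Condition

A linear change of coordinates conjugates $\mathcal F$ and $\operatorname{Aut}(\mathcal P)$, and so preserves exact recoverability. In this subsection we use coordinates in which the MVIE is a Euclidean ball. Symmetries preserve the MVIE, so they are orthogonal in these coordinates.

We measure scattering in the space of matrices. The *lifted hull* of $S_g$ is
$$\mathcal L=\Big\{\sum_{i,j}w_{ij}\,a_is_j^T:\ w_{ij}\ge0,\ \sum_{i,j}w_{ij}b_i\le r\Big\}.$$
By linear programming duality,
$$\mathcal L=\{W:\langle W,A\rangle\le r\text{ for all }A\in\mathcal F\}.\tag{1}$$

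**Definition 1** (*Orthogonally Scattered Factor*). A factor is orthogonally scattered if

- (OS.i) $I\in\mathcal L$, and
- (OS.ii) for every orthogonal $U\notin\operatorname{Aut}(\mathcal P)$, some $W\in\mathcal L$ has $\det_+(U^TW)>1$.

It is *strongly* orthogonally scattered if $\max_{A\in\mathcal F}\langle U,A\rangle\le r$ for all orthogonal $U$, with equality only for $U\in\operatorname{Aut}(\mathcal P)$.

By (1), the strong form says that $\mathcal L$ contains the orthogonal group, and that it contains a multiple $tU$ with $t>1$ whenever $U$ is not a symmetry. It therefore implies (OS.i) and (OS.ii).

**Theorem 1.** *For every polytope, a factor is exactly recoverable if and only if it is orthogonally scattered.*

*Proof.* **First step:** *the condition is sufficient.*

Let $A\in\mathcal F$ have $|\det A|\ge1$. Write $A=UX$ with $U$ orthogonal and $X\succ0$. If $W\in\mathcal L$ and $\det_+(U^TW)>0$, then (1) and the arithmetic-geometric mean inequality give
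$$r\ge\langle W,A\rangle=\operatorname{tr}\Big(\tfrac{U^TW+W^TU}{2}X\Big)\ge r\big(\det\nolimits_+(U^TW)\det X\big)^{1/r}.$$
Since $\det X\ge1$, (OS.ii) forces $U\in\operatorname{Aut}(\mathcal P)$. Hence $X=U^TA\in\mathcal F$, and (OS.i) gives $\operatorname{tr}X\le r$. Together with $\det X\ge1$, this yields $X=I$.

**Second step:** *the condition is necessary.*

If $I$ is a maximizer, then $\det(I+t(A-I))\le1$ for $A\in\mathcal F$ and $t\in[0,1]$. Differentiating at $t=0$ gives $\operatorname{tr}A\le r$, which is (OS.i).

Now let $U\notin\operatorname{Aut}(\mathcal P)$ be orthogonal, and consider the closed convex set $\mathcal C=\{UX:X\succ0,\ \det X\ge1\}$. A matrix in $\mathcal C\cap\mathcal F$ would be a maximizer, hence an orthogonal symmetry, hence equal to $U$. So $\mathcal C$ misses $\mathcal F$. It also misses $\operatorname{conv}(\mathcal F\cup\{0\})$, because $t\mathcal C\subseteq\mathcal C$ for $t\ge1$. Strict separation and scaling give a matrix $W$ with
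$$\max_{A\in\mathcal F}\langle W,A\rangle\le r<\inf_{A\in\mathcal C}\langle W,A\rangle.$$
The infimum can be positive only if the symmetric part of $U^TW$ is positive definite, and it then equals $r\det_+(U^TW)^{1/r}$. This is (OS.ii). ∎

For comparison, let $\mathcal E$ be the MVIE and $g$ its center. A factor is sufficiently scattered in the sense of [1] if

- (SS.i) $\operatorname{conv}(S_g)\supseteq\mathcal E$, and
- (SS.ii) $\operatorname{conv}(S_g)^{*,g}\cap\operatorname{bd}(\mathcal E^{*,g})=\operatorname{ext}(\mathcal P^{*,g})$.

**Proposition 1.**

1. *If some facet does not touch $\mathcal E$, then no factor is sufficiently scattered.*
2. *Fewer than $rf$ independent samples from $\nu$ are almost surely not sufficiently scattered.*
3. *Every sufficiently scattered factor is strongly orthogonally scattered.*

*Proof.* Scale so that $\mathcal E=g+\mathcal B_2$ and $b_i=1+\langle a_i,g\rangle$. The vertices of $\mathcal P^{*,g}$ are then the $a_i$. Condition (SS.ii) requires $\|a_i\|_2=1$ for every $i$, which proves part 1.

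By (SS.i), each tangency point $g+a_i$ lies in the convex hull of the samples on facet $i$. That facet has dimension $r-1$, so the hull of fewer than $r$ uniform points in it almost surely misses a given point. This proves part 2.

For part 3, take John's weights $c_i$ from (F1). Given an orthogonal $U$, the points $y_i=g+U^Ta_i$ lie in $\operatorname{conv}(S_g)$, and
$$\sum_ic_ia_iy_i^T=U,\qquad\sum_ic_ib_i=r.$$
Thus $\langle U,A\rangle\le r$ on $\mathcal F$.

Suppose equality holds for some $A\in\mathcal F$. Whenever $c_i>0$, we have $\langle a_i,Ay_i\rangle=b_i$, so $y_i$ maximizes $\langle A^Ta_i,\cdot\rangle$ on $\mathcal E$. This gives
$$A^Ta_i=t_iU^Ta_i,\qquad t_i=1-\langle a_i,Ag-g\rangle.$$
Consequently $0=UA^T\sum_ic_ia_i=\sum_ic_it_ia_i=g-Ag$. So $t_i=1$ for these $i$, and $A=U$ because the corresponding $a_i$ span $\mathbb R^r$.

Since $U$ is feasible and fixes $g$, every $U^Ta_i$ is a unit vector in $\operatorname{conv}(S_g)^{*,g}$. By (SS.ii), $U^T$ permutes the $a_i$. Hence $U\in\operatorname{Aut}(\mathcal P)$. ∎

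Part 1 applies to ordinary PMF models with overlapping sparse subvectors. An example is
$$\{x\in\mathbb R^6:\ \|x_{1:3}\|_1\le1,\ \|x_{4:6}\|_1\le1,\ |x_3|+|x_4|\le1\}.$$
The ball of radius $1/\sqrt3$ is the MVIE for the first two constraints, and it satisfies the third strictly. For this polytope, the hypothesis of [1, Theorem 6] fails even when the latent vectors include all the vertices.

## III. Special Case: Sparse PMF

Let $\mathcal P=\mathcal B_1$. Its MVIE is a ball, its symmetries are the signed permutations, and it has $2^r$ facets. By Proposition 1, sufficient scattering requires $N\ge r2^r$ uniform boundary samples.

**Theorem 2.** *Fix $\varepsilon>0$, and let the columns of $S_g$ be independent and uniform on the boundary of $\mathcal B_1$. The following hold with probability tending to one as $r\to\infty$.*

1. *If $N\ge(2+\varepsilon)r^2$, then $S_g$ is strongly orthogonally scattered. In particular, every Det-Max solution has the form*
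$$H_*=H_g\Pi^TD,\qquad S_*=D\Pi S_g,$$
*with $\Pi$ a permutation matrix and $D$ a diagonal sign matrix.*
2. *If $r\le N\le(2-\varepsilon)r^2$, then no Det-Max solution has $S_*=D\Pi S_g$, even when $D$ may be any invertible diagonal matrix.*

### A. Below the Threshold

**Lemma 1.** *Let $\mathcal P$ be any polytope with the origin in its interior, and let $s_1,\dots,s_N$ be independent samples from $\nu$. The probability that some nonnegative combination of the matrices $a(s_j)s_j^T$ is an invertible diagonal matrix is at most*
$$\Pr\{\operatorname{Bin}(N-1,\tfrac12)\ge r^2-r\}.$$

*Proof.* Put $d=r^2-r$. Let $v_j\in\mathbb R^d$ be the off-diagonal part of $a(s_j)s_j^T$. Let $V_j$ be the space of off-diagonal parts of the matrices $a(s_j)y^T$, $y\in\mathbb R^r$.

Condition on the facets that contain the samples. A proper linear subspace of $\mathbb R^r$ meets each facet in a null set. Therefore, almost surely, whenever $v_j$ lies in the span of a collection of the other vectors, all of $V_j$ lies in that span.

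Suppose $\sum_{j\in J}w_ja(s_j)s_j^T$ is invertible and diagonal, with all $w_j>0$. Then $\sum_{j\in J}w_jv_j=0$, so the span of $\{v_j:j\in J\}$ contains $V_j$ for every $j\in J$. By invertibility, the normals $a(s_j)$, $j\in J$, span $\mathbb R^r$. Hence these $v_j$ span $\mathbb R^d$, and the origin is interior to their convex hull. Now apply (F2). ∎

With the scaling $b_i=1$, taking traces in (OS.i) shows that only pairs with $\langle a_i,s_j\rangle=1$ can carry weight. Lemma 1 thus shows that about $2r^2$ samples from $\nu$ are necessary for every polytope with the origin in its interior.

*Proof of Theorem 2, part 2.* If a scaled permutation is a maximizer, then composing it with a symmetry gives a positive diagonal maximizer $D$. Then $I$ is a maximizer for the factor $DS_g$, which therefore satisfies (OS.i), as in the proof of Theorem 1.

The only facet that can contain $Ds_j$ has normal $\operatorname{sign}(s_j)=a(s_j)$. Hence $I=\sum_jw_ja(s_j)(Ds_j)^T$ with $w_j\ge0$, that is, $\sum_jw_ja(s_j)s_j^T=D^{-1}$. By Lemma 1, this has probability tending to zero. ∎

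### B. Above the Threshold

Adding columns only shrinks $\mathcal F$, so we take $N=\lceil\alpha r^2\rceil$ with $\alpha=2+\varepsilon$. Constants may depend on $\alpha$.

Let $x\in\mathbb R^r$ have independent Laplace coordinates, with density $e^{-|t|}/2$, and put $q=\operatorname{sign}(x)$. We may write $s_j=x^j/\|x^j\|_1$, where the $x^j$ are independent copies of $x$. Then
$$\mathcal F=\{A:\|Ax^j\|_1\le\|x^j\|_1\text{ for all }j\}.$$
We write $\widehat{\mathbb E}$ for the average over the sample. The symbol $o_P(1)$ denotes a quantity that tends to zero in probability, uniformly over the matrices under consideration.

For $u\in\mathbb R^r$, let $t=\|u\|_\infty$, and let $k$ be the first index with $|u_k|=t$. Call $u$ *oriented* if $u_k=t$. For such $u$, put $\bar u=u-te_k$ and
$$\rho_u(x)=|\langle u,x\rangle|-q_k\langle u,x\rangle=2\big(-q_k\langle\bar u,x\rangle-t|x_k|\big)_+.$$

Call a matrix $A$ *normalized* if its rows $u_1,\dots,u_r$ are oriented and $\sum_i\|u_i\|_2=r$. With $k_i,t_i$ denoting the values of $k,t$ for row $i$, define
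$$M_A=\sum_ie_{k_i}u_i^T-I,\qquad \Delta_A=\sum_i(\|u_i\|_2-t_i)=-\operatorname{tr}M_A,\qquad R_A=\sum_i\rho_{u_i}\ge0.$$
For any matrix $M$, let $Q_M(x)=q^TMx-\operatorname{tr}M$, which has mean zero. Then
$$\|Ax\|_1-\|x\|_1=Q_{M_A}(x)+R_A(x)-\Delta_A.\tag{2}$$

The next two lemmas are proved in Appendix B. The first shows that, on average, the remainder $R_A$ outweighs $\Delta_A$. The second is where $\alpha>2$ is needed.

**Lemma 2.** *There is a constant $c_0>0$ such that, for all $M$ and all normalized $A$:*

1. *$\|M\|_F^2\le\mathbb EQ_M^2\le3\|M\|_F^2$ and $\mathbb E(Q_M)_+\ge c\|M\|_F$;*
2. *$(1+c_0)\Delta_A\le\mathbb ER_A\le C\Delta_A$;*
3. *the class $\{R_A/(1+\Delta_A)\}$ has Rademacher complexity $o(1)$, so that $|\widehat{\mathbb E}R_A-\mathbb ER_A|\le(1+\Delta_A)\,o_P(1)$.*

Let $\mathcal R_K$ be the set of functions $R_A$ with $A$ normalized, $\|M_A\|_F\le K$ and $\Delta_A\le K$. It contains $R_I=0$.

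**Lemma 3.** *There is $c_\alpha>0$ such that, for each fixed $K\ge1$,*
$$\widehat{\mathbb E}F_+\ge c_\alpha\,\mathbb EF_+-o_P(1)$$
*uniformly over all $F=Q_M+R-\tau$ with $\|M\|_F\le K$, $R\in\mathcal R_K$, $\tau\in[0,K]$ and $\mathbb EF\ge0$.*

*Proof of Theorem 2, part 1.* Let $A\in\mathcal F$ be normalized, and write $M=M_A$, $\Delta=\Delta_A$. The estimates below hold for all such $A$ simultaneously, with probability tending to one.

**First step:** *we show that $\|M\|_F\le C\Delta$.*

By (2), feasibility gives $Q_M(x^j)\le\Delta$ for every $j$. If $M\neq0$, apply Lemma 3 to $M/\|M\|_F$ with $R=0$ and $\tau=0$. With Lemma 2, this gives $\Delta\ge\widehat{\mathbb E}(Q_M)_+\ge c\|M\|_F$.

**Second step:** *we show that $\Delta\le C$.*

Separating diagonal and off-diagonal terms,
$$\widehat{\mathbb E}Q_M=\sum_kM_{kk}\big(\widehat{\mathbb E}|x_k|-1\big)+\sum_i\big\langle\bar u_i,\widehat{\mathbb E}(q_{k_i}x)\big\rangle.$$
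Since $\mathbb E\sum_k(\widehat{\mathbb E}|x_k|-1)^2=r/N$, the first sum is at most $\|M\|_F\,o_P(1)\le\Delta\,o_P(1)$ in absolute value.

For fixed $k$, the quantity $N\sum_{l\ne k}(\widehat{\mathbb E}\,q_kx_l)^2$ is a sum of $r-1$ independent variables with mean $2$ and bounded fourth moments. It exceeds $3r$ with probability $O(r^{-2})$, so we may assume that it is at most $3r$ for every $k$.

Next, $\|\bar u_i\|_2^2\le2\|u_i\|_2(\|u_i\|_2-t_i)$, and Cauchy–Schwarz gives $\sum_i\|\bar u_i\|_2\le\sqrt{2r\Delta}$. As $\bar u_i$ vanishes at index $k_i$, the second sum is at most $\sqrt{2r\Delta}\sqrt{3r/N}\le\sqrt{3\Delta}$ in absolute value.

Averaging (2) over the sample and using Lemma 2, we obtain
$$0\ge c_0\Delta-\sqrt{3\Delta}-(1+\Delta)\,o_P(1).$$
Hence $\Delta\le C$.

**Third step:** *we show that $A$ is a permutation matrix.*

The function $F$ in (2) has $\mathbb EF\ge c_0\Delta\ge0$. By the first two steps, Lemma 3 applies to it with a fixed $K$. Feasibility gives $\widehat{\mathbb E}F_+=0$. Therefore $\Delta=o_P(1)$, and in particular $\|M\|_F\le1/2$.

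Every index $k$ then occurs among the $k_i$, since otherwise $M_{kk}=-1$. So $i\mapsto k_i$ is a bijection and every $t_i\ge1/2$. It follows that
$$\Delta=\sum_i\frac{\|\bar u_i\|_2^2}{\|u_i\|_2+t_i}\le\|M\|_F^2\le C\Delta^2.$$
Since $\Delta=o_P(1)$, this forces $\Delta=0$ and $M=0$. Thus $A$ is a permutation matrix.

**Fourth step:** *we deduce strong orthogonal scattering.*

Let $A\in\mathcal F$ have row norms summing to at least $r$. After shrinking it and changing the signs of rows, it is normalized and still feasible. So $A$ is $\lambda\ge1$ times a signed permutation, and feasibility forces $\lambda=1$.

Hence, for every $A\in\mathcal F$ with rows $u_i$ and every orthogonal $U$,
$$\langle U,A\rangle\le\sum_i\|u_i\|_2\le r.$$
Equality throughout requires that $A$ be a signed permutation and that $U=A$. The statement about Det-Max solutions follows from Theorem 1. ∎

## IV. Generalized PMF

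For a general polytope, no sample bound can depend on $r$ and $f$ alone. To see this, cut a very small corner from a regular hexagon centered at the origin. Rotation by $60^\circ$ is no longer a symmetry, but it remains feasible until a sample lands very close to another corner. We therefore need to quantify how far a polytope is from having additional symmetries.

Let $o$ be the centroid of $\mathcal P$, and scale the facet inequalities to read $\langle a_i,x-o\rangle\le1$. Define
$$\|E\|_{\mathcal P}=\max_{x\in\mathcal P}\max_i|\langle a_i,Ex\rangle|,\qquad d(A)=\min_{U\in\operatorname{Aut}(\mathcal P)}\|A-U\|_{\mathcal P}.$$
Let $v(A)=\operatorname{vol}\{x\in\mathcal P:Ax\notin\mathcal P\}/\operatorname{vol}\mathcal P$.

**Definition 2** (*Symmetry Margin*). The symmetry margin of $\mathcal P$ is
$$\kappa=\inf\Big\{\frac{v(A)}{\min(1,d(A))}:\ |\det A|\ge1,\ A\notin\operatorname{Aut}(\mathcal P)\Big\}.$$

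**Theorem 3** (*Det-Max Identifiable Polytopes*). *Every polytope has $0<\kappa\le1$. Let $0<\delta<1$, and suppose that the columns of $S_g$ include at least*
$$\frac{Cr^2}{\kappa^2}\Big(r^2\log f\,\log\frac r\kappa+\log\frac1\delta\Big)\tag{3}$$
*independent samples from $\nu$, where $C$ is an absolute constant. The other columns may be arbitrary points of $\mathcal P$. Then $S_g$ is orthogonally scattered with probability at least $1-\delta$.*

*Moreover, say that a factor is identified if every Det-Max solution is a signed permutation of it. The following are equivalent:*

- *(a) every linear symmetry of $\mathcal P$ is a signed permutation;*
- *(b) every orthogonally scattered factor is identified;*
- *(c) a random factor as above is identified with probability at least $1-\delta$;*
- *(d) at least one factor is identified.*

The proof is in Appendix C. Condition (a) is the symmetry restriction of [1]. By Proposition 1, the implication from (a) to (b) contains the identifiability guarantee of [1, Theorem 6], and the theorem also covers the polytopes for which that guarantee is empty. Theorem 2 shows that the gain in sample size can be exponential even when every facet touches the MVIE.

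## V. Conclusion

Orthogonal scattering describes exactly when Det-Max recovers the factors up to the symmetries of the polytope, and sufficiently many random boundary samples satisfy it for every polytope. For sparse PMF, the required number is $(2+o(1))r^2$, compared with at least $r2^r$ under the ellipsoid condition.

These results concern global optima with noiseless data. We do not give an efficient test for the condition or estimates of $\kappa$ for particular families, and we do not claim that the exponents in (3) are optimal.

## Appendix A. Relevant Preliminaries

**(F1) John's theorem** [17]. If the MVIE of a polytope is a ball, there are weights $c_i\ge0$ on the unit normals $a_i$ of the tangent facets with $\sum_ic_ia_i=0$ and $\sum_ic_ia_ia_i^T=I$. In particular, $\sum_ic_i=r$.

**(F2) Wagner–Welzl** [11]. For $N$ independent samples from an absolutely continuous law on $\mathbb R^d$, the origin lies in their convex hull with probability at most $\Pr\{\operatorname{Bin}(N-1,\frac12)\ge d\}$. Being in the interior of the hull is an open condition. Adding vanishing Gaussian noise therefore gives the same bound for the interior under any law.

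**(F3) Gordon's inequality** (see [18]). Let $\Gamma,\xi,\gamma$ have independent standard Gaussian entries. Let $\theta,\lambda$ range over compact sets, and let $\psi(\theta,\lambda)$ be continuous. Then
$$\Pr\Big\{\min_\theta\max_\lambda\,[\lambda^T\Gamma\theta+\psi]<t\Big\}\le2\Pr\Big\{\min_\theta\max_\lambda\,\big[\|\theta\|_2\langle\xi,\lambda\rangle+\|\lambda\|_2\langle\gamma,\theta\rangle+\psi\big]\le t\Big\}.$$

**(F4) Hypercontractivity and invariance** [19, Section 3]. Let $p$ be a mean-zero polynomial of degree at most two in the independent triples $(q_i,x_i,|x_i|-1)$, with each monomial using at most one entry of each triple. Then $\|p\|_{L^3}\le C\|p\|_{L^2}$. Suppose also that every influence $\mathbb E\operatorname{Var}_{x_i}p$ is at most $\eta$. Then replacing the triples by Gaussian triples with the same covariance changes $\mathbb Ee^{\mathrm ip}$ by at most $C\sqrt\eta\,\mathbb Ep^2$.

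**(F5) Empirical processes** [20], [21]. The Rademacher complexity of a class $\mathcal G$ is $\operatorname{Rad}(\mathcal G)=\mathbb E\sup_{F\in\mathcal G}|N^{-1}\sum_j\epsilon_jF(x^j)|$, with independent random signs $\epsilon_j$. We have
$$\mathbb E\sup_{F\in\mathcal G}|\widehat{\mathbb E}F-\mathbb EF|\le2\operatorname{Rad}(\mathcal G),\qquad\operatorname{Rad}(\{|F|:F\in\mathcal G\})\le2\operatorname{Rad}(\mathcal G).$$
If $\mathcal G$ has $m\ge2$ elements, each satisfying $\mathbb E|F|^p\le p!\,b^{p-1}$ for all integers $p\ge2$, then
$$\operatorname{Rad}(\mathcal G)\le C\Big(\sqrt{b\log m/N}+b\log m/N\Big).$$

**(F6) Centroids and nets.** If $o$ is the centroid of $\mathcal P$, then $-(\mathcal P-o)\subseteq r(\mathcal P-o)$. Every closed half-space containing $o$ contains at least a fraction $1/e$ of the volume [22]. For a family of sets of VC dimension $D$ and $\epsilon\le1/2$, a sample of size $C\epsilon^{-1}(D\log\frac1\epsilon+\log\frac1\delta)$ meets every member of measure at least $\epsilon$, with probability at least $1-\delta$ [23].

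## Appendix B. Proofs of Lemmas 2 and 3

### A. Proof of Lemma 2

*Part 1.* The signs $q_i$ are independent of the magnitudes $|x_i|$, and $\mathbb E|x_i|=1$, $\mathbb Ex_i^2=2$. Hence
$$\mathbb EQ_M^2=\sum_iM_{ii}^2+2\sum_{i<l}\big(M_{il}^2+M_{li}^2+M_{il}M_{li}\big),$$
which lies between $\|M\|_F^2$ and $3\|M\|_F^2$. By (F4) and Hölder's inequality, $\mathbb E(Q_M)_+=\frac12\mathbb E|Q_M|\ge c\|M\|_F$.

*Part 2.* By homogeneity, it suffices to treat one oriented unit vector $u$. The variable $y=\langle\bar u,x\rangle$ is independent of $x_k$ and satisfies $\mathbb E|y|^p\le p!(C\|\bar u\|_2)^p$. Also, $\rho_u\le2|y|\mathbf 1\{t|x_k|\le|y|\}$ and $\Pr\{|x_k|\le s\}\le s$. Therefore
$$\mathbb E\big[\rho_u^p\,\mathbf 1\{\rho_u>0\}\big]\le p!\,(C\|\bar u\|_2)^{p+1},\qquad p=0,1,2,\dots\tag{4}$$
Indeed, for $t\ge1/2$ we integrate over $x_k$ first. For $t<1/2$ we drop the indicator and use $\|\bar u\|_2\ge1/2$. The case $p=1$ gives the upper bound, since $\|\bar u\|_2^2\le2(1-t)$.

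For the lower bound we use the Gaussian mixture representation, as in [15]. Write $x_i=\sqrt{2w_i}\,\gamma_i$, with independent standard exponential $w_i$ and standard Gaussian $\gamma_i$. Put $\zeta_i=2\sqrt{w_i/\pi}$, which has mean one, and $p_i=u_i^2$. Then $\mathbb E|\langle u,x\rangle|=\mathbb ET$, where $T=(\sum_ip_i\zeta_i^2)^{1/2}$. Moreover,
$$T-\sum_ip_i\zeta_i\ge\frac{T^2-(\sum_ip_i\zeta_i)^2}{2T}=\sum_{i\ne l}p_ip_l\frac{(\zeta_i-\zeta_l)^2}{4T}.$$
By Jensen's inequality, $\mathbb E[T^{-1}\mid\zeta_i,\zeta_l]\ge(\zeta_i^2+\zeta_l^2+4/\pi)^{-1/2}$. So, for an absolute $c_0>0$,
$$\mathbb ET-1\ge c_0\Big(1-\sum_ip_i^2\Big)\ge c_0(1-t).$$
Thus $\mathbb E\rho_u=\mathbb ET-t\ge(1+c_0)(1-t)$.

*Part 3.* Put $\omega(u)=\|u\|_2-t+\|u\|_2/r$. For normalized $A$ we have $\sum_i\omega(u_i)=1+\Delta_A$. Hence $R_A/(1+\Delta_A)$ is a convex combination of the functions $\rho_u/\omega(u)$ with $u$ an oriented unit vector, and it suffices to treat that class.

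For such $u$, we have $\omega(u)\ge\|\bar u\|_2^2/2+1/r$. So $\|\bar u\|_2^2/\omega(u)\le2$ and $\|\bar u\|_2/\omega(u)\le\sqrt r$. By (4), the moment condition in (F5) holds with $b=C\sqrt r$.

For fixed $k$, the map $u\mapsto\rho_u(x)/\omega(u)$ is $Cr^2\|x\|_2$-Lipschitz. Take an $r^{-4}$-net for each $k$, with $e^{O(r\log r)}$ points in total. The discretization error tends to zero in expectation, and (F5) gives complexity $O(r^{-1/4}\sqrt{\log r})$. ∎

### B. Approximation of the Remainder

Put $z=(x,q)\in\mathbb R^{2r}$. Call $h$ *$n$-simple* if $h(x)=\Phi(Vz)$, where $V$ has $n$ rows of norm at most one and
$$|\Phi(0)|\le n,\qquad|\Phi(y)-\Phi(y')|\le n(1+\|y\|_2+\|y'\|_2)\|y-y'\|_2.$$
The second moment of such a function is bounded in terms of $n$ alone.

**Lemma 4.** *For all $K\ge1$ and $\delta>0$ there is $n$ with the following property. For every $r$, there is a family $\mathcal H$ of at most $e^{nr}$ $n$-simple functions with values in $[0,n]$ such that each $R\in\mathcal R_K$ is within $L^1$-distance $\delta$ of $\mathcal H$.*

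*Proof.* Let $R=R_A$, and fix $\vartheta\in(0,1)$. Call row $i$ *ordinary* if no other row has index $k_i$, if $t_i\in[1/2,2]$, and if $\|\bar u_i\|_2\le\vartheta$.

Since $\|M_A\|_F\le K$, at most $K^2$ indices are unused. So at most $2K^2$ rows share their index with another row, and at most $4K^2$ of the remaining rows have $t_i\notin[1/2,2]$. Also $\|u_i\|_2\le t_i+\Delta_A\le1+2K$, which gives $\sum_i\|\bar u_i\|_2^2\le2K(1+2K)$. Thus only $O_K(\vartheta^{-2})$ rows are not ordinary.

Label each ordinary row by its index $k_i$, and write $\rho_i=\rho_{u_i}$ and $y_i=\langle\bar u_i,x\rangle$. In the next two displays, sums run over ordinary rows. Let $\mathbb E_i$ be expectation over $x_i$, and put $D_i=\mathrm{id}-\mathbb E_i$. These are commuting orthogonal projections on $L^2$, so
$$\mathbb E[D_i\rho_i\,D_l\rho_l]=\mathbb E[D_iD_l\rho_i\,D_iD_l\rho_l]\le\|D_l\rho_i\|_{L^2}\|D_i\rho_l\|_{L^2}.$$
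By (4), $\|D_i\rho_i\|_{L^2}^2\le C\|\bar u_i\|_2^3$. The Laplace law satisfies the Poincaré inequality with constant $4$. For $l\ne i$, this and (4) give $\|D_l\rho_i\|_{L^2}^2\le16\bar u_{il}^2\Pr\{\rho_i>0\}\le C\bar u_{il}^2\|\bar u_i\|_2$. Hence
$$\mathbb E\Big(\sum_iD_i\rho_i\Big)^2\le\sum_{i,l}\|D_l\rho_i\|_{L^2}^2\le C\sum_i\|\bar u_i\|_2^3\le C_K\vartheta.$$

Direct integration gives $\mathbb E_i\rho_i=t_i\psi(|y_i|/t_i)$, where $\psi(s)=s-1+e^{-s}$ and $|\psi(s)-s^2/2|\le s^3/6$. The ordinary rows therefore contribute $x^T\Sigma x$, up to an $L^1$ error $C_K\sqrt\vartheta$. Here $\Sigma=\sum_i\bar u_i\bar u_i^T/(2t_i)$ is positive semidefinite with trace at most $C_K$.

At most $C_K/\vartheta$ eigenvalues of $\Sigma$ exceed $\vartheta$. The remaining part $\Sigma'$ satisfies $\operatorname{Var}(x^T\Sigma'x)\le C\|\Sigma'\|_F^2\le C_K\vartheta$, so we may replace $x^T\Sigma'x$ by its mean. Consequently, $R$ is within $L^1$-distance $C_K\sqrt\vartheta$ of a nonnegative function
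$$\sum_{i\text{ not ordinary}}\big(|\langle u_i,x\rangle|-q_{k_i}\langle u_i,x\rangle\big)+\sum_{l\le C_K/\vartheta}\lambda_l\langle v_l,x\rangle^2+\lambda_0.$$
This function is specified by $O_{K,\vartheta}(1)$ indices, bounded scalars and bounded vectors in $\mathbb R^r$. Its second moment, and its $L^1$-Lipschitz constant in the scalars and vectors, are bounded independently of $r$. Choosing $\vartheta$ small, rounding the parameters to nets, and truncating at a large constant proves the lemma. ∎

### C. Gaussian Comparison for Diffuse Matrices

Write $\sigma_B^2=\mathbb EQ_B^2$.

**Lemma 5.** *Consider a sequence of matrices $B$ and vectors $v\in\mathbb R^{2r}$, in arbitrary dimensions, with $\|B\|_F$ and $\|v\|_2$ bounded and $\|B\|_{\rm op}\to0$. Then*
$$\mathbb Ee^{\mathrm i(Q_B+\langle v,z\rangle)}-e^{-\sigma_B^2/2}\,\mathbb Ee^{\mathrm i\langle v,z\rangle}\to0.$$

*Proof.* Put $\eta=\|B\|_{\rm op}$, which we may assume positive. Let $J$ be the set of coordinates $i$ with $v_i^2+v_{r+i}^2>\eta$, so that $|J|=O(1/\eta)$. Setting the rows and columns of $B$ in $J$ to zero does not increase $\|B\|_{\rm op}$. It changes $B$ by $O(\sqrt\eta)$ in Frobenius norm, and so changes $Q_B$ by $O(\sqrt\eta)$ in $L^2$. The coordinates in $J$ then contribute the same independent factor to both terms, and we discard them.

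Now every influence of $p=Q_B+\langle v,z\rangle$ is $O(\eta)$. By (F4), we may pass to Gaussian triples, which preserves the variance. The quadratic part has operator norm $O(\eta)$. After diagonalization, $p$ becomes
$$\sum_l\big(\lambda_l(\gamma_l^2-1)+\mu_l\gamma_l\big),\qquad\max_l|\lambda_l|=O(\eta),$$
with independent standard Gaussians $\gamma_l$. The $l$th term contributes the factor $\exp(-\lambda_l^2-\mu_l^2/2+O(\eta)(\lambda_l^2+\mu_l^2))$. Hence $\mathbb Ee^{\mathrm ip}=e^{-\operatorname{Var}(p)/2}+o(1)$.

The same formula holds for $\langle v,z\rangle$ alone. Finally, $Q_B$ is even in $x$ and $\langle v,z\rangle$ is odd, so their variances add. ∎

**Lemma 6.** *There is $c_\alpha\in(0,1)$ such that, for all $K,n,\delta$, there are $\eta,c'>0$ for which the following holds when $r$ is large. Let $h$ be $n$-simple with $\mathbb Eh\ge0$. Let $\mathcal N$ be a set of at most $e^{nr^2}$ matrices with $\|B\|_F\le K$ and $\|B\|_{\rm op}\le\eta$. Then, with probability at least $1-e^{-c'N}$,*
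$$\widehat{\mathbb E}(Q_B+h)_+\ge c_\alpha\,\mathbb E(Q_B+h)_+-\delta\quad\text{for all }B\in\mathcal N.$$

*Proof.* Put $h_j=h(x^j)$ and
$$Z=\min_{B\in\mathcal N}\Big[\sum_j(Q_B(x^j)+h_j)_+-Nc_\alpha(\sigma_B+\mathbb Eh_+)\Big].$$
Since $\mathbb E(Q_B+h)_+\le\sigma_B+\mathbb Eh_+$, it suffices to show that $Z\ge-\delta N$ with the stated probability.

Choose a linear map $B\mapsto\theta_B\in\mathbb R^{r^2}$ with $\langle\theta_B,\theta_{B'}\rangle=\mathbb EQ_BQ_{B'}$. Define $Z'$ by replacing each $Q_B(x^j)$ with $\langle\gamma^j,\theta_B\rangle$, where the $\gamma^j$ are independent standard Gaussian vectors, independent of the sample.

**First step:** *we show that $\mathbb EZ'\ge-o(N)$.*

Write $\sum_j(y_j)_+=\max_{\lambda\in[0,1]^N}\langle\lambda,y\rangle$, and apply (F3) conditionally on the $h_j$. It suffices to bound from below
$$\Lambda(\sigma)=\frac1N\max_{\lambda\in[0,1]^N}\Big[\sigma\langle\xi,\lambda\rangle-\sigma\|\lambda\|_2\|\gamma\|_2+\sum_j\lambda_jh_j\Big]$$
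for $0\le\sigma\le\sqrt3K$. Here $\|\gamma\|_2/\sqrt N=\alpha^{-1/2}+o_P(1)$.

Let $\phi(s)=\min(s_+/T,1)$ and
$$c_1=\mathbb E\,\xi_1\phi(\xi_1)-\alpha^{-1/2}\big(\mathbb E\phi(\xi_1)^2\big)^{1/2}.$$
As $T\to\infty$, we have $Tc_1\to\frac12-\frac1{\sqrt{2\alpha}}$, which is positive because $\alpha>2$. Fix $T$ with $c_1>0$.

Since $\mathbb Eh\ge0$, the choice $\lambda_j=\phi(\xi_j)$ gives $\Lambda(\sigma)\ge c_1\sigma-o_P(1)$. The choice $\lambda_j=\mathbf 1\{h_j>0\}$ gives $\Lambda(\sigma)\ge\mathbb Eh_+-\sigma-o_P(1)$. By Chebyshev's inequality, the rates depend only on $\alpha,K,n$.

Set $c_\alpha=c_1/(2+c_1)$. Combining the two bounds with weights $1-c_\alpha$ and $c_\alpha$ gives
$$\Lambda(\sigma)\ge c_\alpha(\sigma+\mathbb Eh_+)-o_P(1).$$
Thus $Z'/N\ge-o_P(1)$. Since $Z'/N$ is bounded below by a constant, the claim follows.

**Second step:** *for small $\eta$, we show that $\mathbb EZ\ge-\delta N/2$.*

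In $Z$ and $Z'$, replace $\min_B[\,\cdot\,]$ by $-\beta^{-1}\log\sum_Be^{-\beta[\,\cdot\,]}$ with $\beta=4n/\delta$. Each changes by at most $nr^2/\beta\le\delta N/8$.

Now pass from one smoothed quantity to the other by replacing one summand at a time. Conditionally on the other summands, a replacement changes the expectation by $\beta^{-1}|\mathbb E\log X-\mathbb E\log X'|$, where
$$X=\int e^{-\beta(Q_B(x)+h(x))_+}\,d\mu(B),\qquad X'=\int e^{-\beta(\langle\gamma,\theta_B\rangle+h(x))_+}\,d\mu(B).$$
Here $\mu$ is a probability measure on $\mathcal N$ that is independent of $(x,\gamma)$. We claim that this change tends to zero as $\eta\to0$, uniformly in $r,h,\mathcal N,\mu$.

Fix $m$, and take any sequence of instances $h=\Phi(Vz)$, $B_1,\dots,B_m$ with $\eta\to0$. Along a subsequence, $Vz$ converges in law, $\Phi$ converges locally uniformly, and the covariance of $(Q_{B_l})_{l\le m}$ converges. Lemma 5, applied to linear combinations, shows that
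$$\big((Q_{B_l})_{l\le m},Vz\big)\quad\text{and}\quad\big((\langle\gamma,\theta_{B_l}\rangle)_{l\le m},Vz\big)$$
have the same limit in law. So the difference between $\mathbb E\prod_le^{-\beta(Q_{B_l}+h)_+}$ and its Gaussian counterpart tends to zero uniformly. Integrating against $\mu^{\otimes m}$ gives $\mathbb EX^m-\mathbb E(X')^m\to0$ uniformly.

By polynomial approximation, the same holds for every continuous function on $[0,1]$, and in particular for $\min(-\log s,L)$. By Jensen's inequality, $0\le-\log X\le\beta\int(Q_B+h)_+\,d\mu$, which is bounded in $L^2$. The same bound holds for $X'$. Truncation at $L$ therefore costs $O(1/L)$ in expectation, and the claim follows.

Choose $\eta$ so that each replacement costs at most $\delta/8$. Then $\mathbb EZ\ge\mathbb EZ'-3\delta N/8\ge-\delta N/2$ for large $r$.

**Third step:** *we bound the lower tail of $Z$.*

Let $Z_j$ be the minimum obtained by omitting the $j$th positive part, and let $B_j$ attain it. Both are independent of $x^j$, and
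$$0\le Z-Z_j\le(Q_{B_j}(x^j)+h_j)_+.$$
Put $G_j=\mathbb E[Z-Z_j\mid x^1,\dots,x^j]$. The Doob martingale increments of $Z$ are $G_j-\mathbb E[G_j\mid x^1,\dots,x^{j-1}]$. Each $G_j$ is nonnegative, with conditional second moment at most $C_{K,n}$. The inequality $e^{-s}\le1-s+s^2/2$ for $s\ge0$ gives
$$\mathbb Ee^{-t(Z-\mathbb EZ)}\le e^{C_{K,n}Nt^2/2}\qquad(t\ge0).$$
Hence $\Pr\{Z<\mathbb EZ-\delta N/2\}\le e^{-c'N}$. ∎

### D. Proof of Lemma 3

Fix $\delta\in(0,1)$, take $\mathcal H$ from Lemma 4, and put $L=\lceil K^2/\delta^2\rceil$. We define $1=\eta_0>\eta_1>\dots>\eta_L>0$ recursively, independently of $r$.

Given $\eta_l$, let $\mathcal M_l$ be a Frobenius $\delta$-net, of size $e^{O(r)}$, in the set of matrices with Frobenius norm at most $K$ and rank at most $K^2/\eta_l^2$. Consider the functions
$$h=Q_{M_0}+h_0-\tau_0,\qquad M_0\in\mathcal M_l,\quad h_0\in\mathcal H,\quad\tau_0\in\delta\mathbb Z\cap[-2,K].\tag{5}$$
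There are $e^{O(r)}$ of them. By the singular value decomposition of $M_0$, they are all $n_l$-simple for some $n_l\ge\log(3K/\delta)$ independent of $r$.

Choose $\eta_{l+1}<\eta_l$ so that Lemma 6 holds for $K,n_l,\delta$. Let $\mathcal N_l$ be a Frobenius $\delta$-net in $\{B:\|B\|_F\le K,\ \|B\|_{\rm op}\le\eta_{l+1}\}$, of size at most $(3K/\delta)^{r^2}$. By a union bound, with probability $1-o(1)$, the conclusion of Lemma 6 holds for all $l<L$, all $B\in\mathcal N_l$, and all $h$ in (5) with $\mathbb Eh\ge0$.

Let $F=Q_M+R-\tau$ be as in Lemma 3. For some $l<L$, the squares of the singular values of $M$ in $(\eta_{l+1},\eta_l]$ sum to at most $\delta^2$. Splitting $M$ at these two levels and rounding gives
$$M=M_0+B+E,\qquad M_0\in\mathcal M_l,\quad B\in\mathcal N_l,\quad\|E\|_F\le3\delta.$$
Choose $h_0\in\mathcal H$ with $\mathbb E|R-h_0|\le\delta$, and choose $\tau_0\in\delta\mathbb Z\cap[\tau-2\delta,\tau-\delta]$. The resulting $h$ has $\mathbb Eh\ge\mathbb EF\ge0$, and
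$$|F-(Q_B+h)|\le|Q_E|+|R-h_0|+2\delta.$$
The right side has expectation at most $C\delta$.

Its sample average is controlled uniformly by (F5). Since $Q_E=\langle E,qx^T-I\rangle$ and $\mathbb E\|qx^T-I\|_F^2\le2r^2\le N$, we have
$$\mathbb E\sup_{\|E\|_F\le3\delta}\widehat{\mathbb E}|Q_E|\le C\delta.$$
By Lemma 2, and because $\mathcal H$ consists of $e^{O(r)}$ uniformly bounded functions,
$$\mathbb E\sup_{R,h_0}\Big|\widehat{\mathbb E}|R-h_0|-\mathbb E|R-h_0|\Big|\le4\operatorname{Rad}(\mathcal R_K)+4\operatorname{Rad}(\mathcal H)=o(1).$$
Finally, $\mathbb EF_+\le C_K$, so the exceptional event contributes $o(1)$ in expectation. We conclude that
$$\mathbb E\sup_F\big(c_\alpha\mathbb EF_+-\widehat{\mathbb E}F_+\big)_+\le C\delta+o(1).$$
Since $\delta$ is arbitrary, Lemma 3 follows. ∎

## Appendix C. Proof of Theorem 3

Put $\|y\|=\max_i|\langle a_i,y\rangle|$, so that $\|E\|_{\mathcal P}=\max_{x\in\mathcal P}\|Ex\|$. By (F6), $\|x-o\|\le r$ on $\mathcal P$. If $\|y\|\le1$, then $o\pm y\in\mathcal P$, and so $\|Ey\|\le\|E\|_{\mathcal P}$. Thus $\|E\|_{\mathcal P}$ bounds the spectral radius of $E$.

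Symmetries fix $o$ and preserve $\|\cdot\|$. Multiplying $A$ on the left by a symmetry therefore changes neither $d(A)$ nor the set $\{x:Ax\notin\mathcal P\}$.

**First step:** *we compute the first variation of $v$.*

On the boundary, put $\ell_E(x)=\langle a(x),Ex\rangle$. The divergence theorem gives $\int\ell_E\,d\nu=\operatorname{tr}(E)/r$. We claim that if $s_m\downarrow0$ and $E_m\to E$, then
$$\frac{v(I+s_mE_m)}{s_m}\to r\int(\ell_E)_+\,d\nu.\tag{6}$$

A uniform point of $\mathcal P$ can be written as $y=o+\varrho(x-o)$, where $x\sim\nu$ and, independently, $\Pr\{\varrho\le t\}=t^r$. Fix $x$ in the relative interior of a facet. For large $m$, only that facet's inequality can fail at $(I+s_mE_m)y$. It fails exactly when $1-\varrho<s_m\langle a(x),E_my\rangle$, which has conditional probability $s_m(r\ell_E(x)_++o(1))$.

For every $x$ and $m$, leaving $\mathcal P$ requires $1-\varrho\le s_m\|E_m\|_{\mathcal P}$. Dominated convergence now gives (6).

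**Second step:** *we show that $0<\kappa\le1$.*

The upper bound follows by taking any admissible $A$ with $d(A)\ge1$. Suppose that the ratio in Definition 2 tends to zero along a sequence $A_m$. Then $v(A_m)\to0$. The sequence is bounded, since otherwise $A_m^{-1}\mathcal P$ would lie in slabs of vanishing width along a subsequence.

Pass to a limit $A$. It has $|\det A|\ge1$ and $v(A)=0$. So $A\mathcal P\subseteq\mathcal P$, and comparing volumes gives $A\in\operatorname{Aut}(\mathcal P)$. We may therefore assume that $A_m=I+s_mE_m$, with $s_m\downarrow0$, $\|E_m\|_{\mathcal P}=1$ and $E_m\to E$.

The determinant constraint gives $\operatorname{tr}E\ge0$. By (6), $\ell_E\le0$ almost everywhere, while its integral is nonnegative. Hence $\langle a_i,Ex\rangle=0$ on all of facet $i$, for every $i$. The normals at each vertex span $\mathbb R^r$, so $E$ annihilates every vertex. Thus $E=0$, a contradiction.

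If $\operatorname{tr}E>0$ and $s$ is small, then $\det(I+sE)>1$ and $d(I+sE)=s\|E\|_{\mathcal P}$. By (6) and continuity,
$$r\int(\ell_E)_+\,d\nu\ge\kappa\|E\|_{\mathcal P}\quad\text{whenever }\operatorname{tr}E\ge0.\tag{7}$$

**Third step:** *every $A\notin\operatorname{Aut}(\mathcal P)$ with $|\det A|\ge1$ satisfies*
$$\nu\{x:Ax\notin\mathcal P\}\ge\epsilon:=\frac{\kappa^2}{16r^2}.\tag{8}$$

If $Ao\notin\mathcal P$, then $A$ maps a whole half-space through $o$ outside $\mathcal P$. The $\nu$-measure of this half-space equals its volume fraction, which is at least $1/e$ by (F6).

Suppose $Ao\in\mathcal P$. Then $Ax\in\mathcal P$ implies that the segment $[o,x]$ is mapped into $\mathcal P$. So the left side of (8) is at least $v(A)$, which proves (8) when $d(A)\ge\kappa/(16r^2)$.

It remains to treat $A=I+E$ with $0<s=\|E\|_{\mathcal P}<\kappa/(16r^2)$. The eigenvalues $\lambda$ of $E$ have modulus at most $s$ and satisfy $|\log(1+\lambda)-\lambda|\le s^2$. Hence $|\det A|\ge1$ gives $\operatorname{tr}E\ge-rs^2$.

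There is a matrix $E_0$ with $\operatorname{tr}E_0\ge r-1$ and $\|E_0\|_{\mathcal P}\le2r$. If $o=0$, take $E_0=I$. Otherwise, take $E_0=I-ow^T$, where $\langle w,o\rangle=1$ and $|\langle w,y\rangle|\le\|y\|/\|o\|$ for all $y$. In that case $\|E_0x\|=\|E_0(x-o)\|\le2r$ on $\mathcal P$.

The matrix $E+2s^2E_0$ has nonnegative trace, so (7) gives
$$r\int(\ell_E)_+\,d\nu\ge\kappa(s-4rs^2)-4r^2s^2\ge\kappa s/2.$$
Since $\ell_E\le s$, we obtain $\nu\{\ell_E>0\}\ge\kappa/(2r)\ge\epsilon$. A boundary point with $\ell_E(x)>0$ has $Ax\notin\mathcal P$. This proves (8).

**Fourth step:** *we pass to samples.*

For $m$ given points, the set of those with $Ax\notin\mathcal P$ is determined by the position of $A$ relative to $mf$ affine hyperplanes in $\mathbb R^{r^2}$. For $m\ge r^2$ there are at most $(2emf/r^2)^{r^2}$ such positions. The sets $\{x:Ax\notin\mathcal P\}$ therefore have VC dimension $O(r^2\log f)$.

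By (F6), with probability at least $1-\delta$, a sample of size (3) meets every set in (8). On that event, the only feasible matrices with $|\det A|\ge1$ are the symmetries, whatever other columns are added. The matrix $S_g$ has rank $r$, since a nonzero $w$ orthogonal to its columns would make $I+ww^T$ feasible. By Theorem 1, $S_g$ is orthogonally scattered.

**Fifth step:** *we prove the equivalences.*

Theorem 1 gives (a)⇒(b), the fourth step gives (b)⇒(c), and (c)⇒(d) is immediate. For (d)⇒(a), let $A$ be a maximizer for an identified factor, and let $U\in\operatorname{Aut}(\mathcal P)$. Then $UA$ is also a maximizer. Both $A$ and $UA$ are signed permutations, and hence so is $U$. ∎

## References

[1] G. Tatli and A. T. Erdogan, "Polytopic matrix factorization: Determinant maximization based criterion and identifiability," *IEEE Trans. Signal Process.*, vol. 69, 2021; arXiv:2202.09638.

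[2] X. Fu, K. Huang, and N. D. Sidiropoulos, "On identifiability of nonnegative matrix factorization," *IEEE Signal Process. Lett.*, vol. 25, 2018.

[3] E. Babatas and A. T. Erdogan, "An algorithmic framework for sparse bounded component analysis," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[4] B. Bozkurt and A. T. Erdogan, "On identifiable polytope characterization for polytopic matrix factorization," arXiv:2204.11534, 2022.

[5] O. Vu Thanh and N. Gillis, "Maximum-volume nonnegative matrix factorization," arXiv:2602.04795, 2026.

[6] G. Barbarino, N. Gillis, and S. Saha, "Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition," arXiv:2511.04291, 2025.

[7] J. Hu and K. Huang, "Global identifiability of $\ell_1$-based dictionary learning via matrix volume optimization," in *Proc. NeurIPS*, 2023.

[8] W. Dorrell, P. E. Latham, and J. Whittington, "Convex efficient coding," arXiv:2601.10482, 2026.

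[9] Y. Gordon, A. E. Litvak, M. Meyer, and A. Pajor, "John's decomposition in the general case and applications," *J. Differential Geom.*, vol. 68, 2004.

[10] S. Artstein-Avidan and E. Putterman, "Some new positions of maximal volume of convex bodies," arXiv:2112.02525, 2021.

[11] U. Wagner and E. Welzl, "A continuous analogue of the upper bound theorem," *Discrete Comput. Geom.*, vol. 26, pp. 205–219, 2001.

[12] T. Misiakiewicz and G. G. Wen, "The sharp SAT/UNSAT phase transition in random ellipsoid fitting," arXiv:2608.10184, 2026.

[13] A. S. Bandeira and A. Maillard, "Exact threshold for approximate ellipsoid fitting of random points," *Electron. J. Probab.*, 2025.

[14] A. Montanari and B. Saeed, "Universality of empirical risk minimization," in *Proc. COLT*, 2022.

[15] A. Eskenazis, P. Nayar, and T. Tkocz, "Gaussian mixtures: Entropy and geometric inequalities," *Ann. Probab.*, vol. 46, 2018.

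[16] A. Najafi *et al.*, "On statistical learning of simplices: Unmixing problem revisited," arXiv:1810.07845, 2018.

[17] K. Ball, "Ellipsoids of maximal volume in convex bodies," *Geom. Dedicata*, vol. 41, 1992.

[18] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," in *Proc. COLT*, 2015.

[19] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, "Noise stability of functions with low influences: Invariance and optimality," *Ann. of Math.*, vol. 171, 2010.

[20] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[21] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[22] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, vol. 10, 1960.

[23] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.
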